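# Sparse Treewidth and Subexponential Relaxations in Binary Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting planes for the multilinear polytope are commonly classified by their support hypergraph. We determine, with no bound on the degree, for which hereditary classes of supports all valid inequalities can be enforced at once by a linear program of subexponential size. Call a hypergraph *sparse* if any two edges share at most two nodes, and let $\mathcal C$ be a class closed under deleting nodes and edges. If the sparse members of $\mathcal C$ have subpolynomial incidence treewidth, then every hypergraph with $N$ nodes and edges in total has an explicit relaxation of size $2^{N^{o(1)}}$ that implies all valid inequalities with support in $\mathcal C$. Otherwise, infinitely many hypergraphs require size $2^{N^{\Omega(1)}}$. The dense members of $\mathcal C$ therefore play no role. In the first case, binary polynomial optimization over $\mathcal C$ can be solved in subexponential time without a given decomposition. For supports of bounded MIM-width, our relaxation has quasi-polynomial size.

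**Keywords:** binary polynomial optimization • multilinear polytope • cutting planes • extended formulations • treewidth

## 1. Introduction

The multilinear polytope of Del Pia and Khajavirad (2017) turns the optimization of a polynomial in binary variables into a linear program. Let $G=(V,E)$ be a hypergraph whose nodes index the variables and whose edges, which are sets of at least two nodes, index the nonlinear monomials. Then
$$\mathrm{MP}_G=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.$$
Its *standard linearization* $\mathrm{MP}^{\mathrm{LP}}_G$ consists of the points $z\in[0,1]^{V\cup E}$ with
$$z_e\le z_v\quad \forall v\in e,\ e\in E,\qquad\qquad \sum_{v\in e}z_v-z_e\le |e|-1\quad\forall e\in E.$$

Most known cutting planes arise from a structured partial hypergraph of $G$. Examples are flower and running intersection inequalities (Del Pia and Khajavirad 2018, 2021), odd $\beta$-cycle inequalities (Del Pia and Di Gregorio 2021), and spanning-tree inequalities (Dettori and Di Gregorio 2026). Del Pia and Di Gregorio (2021) related the structure of such an inequality to its Chvátal rank. They described $\mathrm{MP}_G$ when $G$ is a cycle hypergraph, and asked whether their inequalities can be separated in an arbitrary hypergraph.

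Their question points to a general difficulty. An instance may contain exponentially many structured partial hypergraphs, so a good description of each one does not yield a usable relaxation of the whole. This difficulty has been addressed one family at a time. For instance, separating flower inequalities is NP-hard (Del Pia et al. 2020), whereas simple odd $\beta$-cycle inequalities can be separated in polynomial time (Del Pia and Walter 2023). We consider the general problem: *for which classes of supports can all valid inequalities be enforced, in every instance, by one small linear program?* We solve it for every hereditary class, where small means subexponential in $N=|V|+|E|$.

When the degree is fixed, the Sherali–Adams hierarchy handles supports of small treewidth (Wainwright and Jordan 2004). Without a bound on the degree, even $\beta$-acyclic hypergraphs have large treewidth, and a different measure is needed. The right one turns out to be the *sparse treewidth*. This is the largest incidence treewidth of a subhypergraph in which any two edges share at most two nodes.

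In Section 2, we define a relaxation by nested disjunctions and reduce its analysis to a game played on the support. As a first application, all inequalities whose support has bounded MIM-width are implied by a relaxation of quasi-polynomial size. In Section 3, we introduce two types of sparse obstructions.

Section 4 contains our main result, Theorem 1. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $N$, one explicit relaxation of size $2^{N^\varepsilon}$ implies every valid inequality whose support has sparse treewidth at most $N^\delta$. Sparse treewidth is bounded for cycle hypergraphs, for hypergraphs of bounded incidence treewidth or MIM-width (Brettell et al. 2025), and for hypergraphs without long $\beta$-cycles (Weißauer 2019), including the $\beta$-acyclic ones. The theorem asks nothing else of the dense part of the support.

In Section 5, we prove the converse. If the sparse members of a hereditary class have polynomially large treewidth, then no linear relaxation of subexponential size implies all inequalities supported in the class. Section 6 contains the technical proofs.

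We close the introduction with related work. Compact formulations of $\mathrm{MP}_G$ are known when $G$ itself has bounded treewidth (Bienstock and Muñoz 2018, Capelli et al. 2023) or is $\beta$-acyclic (Del Pia and Khajavirad 2023). These are much smaller than our relaxation, but they concern a single given structure. Del Pia and Khajavirad (2024) prove treewidth lower bounds for signed hypergraphs of bounded rank. Bonnet and Chang (2026) show that excluding an induced grid minor does not make the independent set problem tractable.

We borrow several ideas. Our relaxation is in the spirit of the protocols of Yannakakis (1991), and its validity rests on the reweighting argument of Clarkson (1995). Lemma 4 follows Korchemna et al. (2024), and Claim 2 is the ball growing of Leighton and Rao (1999). Chudnovsky et al. (2025a) sample paths from a fractional packing to find induced subgraphs of large treewidth and small clique number. Our second type of obstruction resembles the constellations of Chudnovsky et al. (2024), and Chudnovsky et al. (2025b) obtain subpolynomial width bounds by excluding fixed induced minors. The main new step is the strategy of Proposition 2, which confines the search for a separator to smaller and smaller windows.

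### 1.1. Definitions

The *size* of a hypergraph is its number of nodes plus its number of edges. A *subhypergraph* of $(V,E)$ is obtained by choosing $U\subseteq V$ and $F\subseteq E$. It has node set $U$ and edge set $\{e\cap U:e\in F,\ |e\cap U|\ge2\}$. A class is *hereditary* if it is closed under isomorphism and subhypergraphs. The *support* of an inequality consists of the nodes and edges with a nonzero coefficient, together with all nodes of those edges.

A *relaxation* of $\mathrm{MP}_G$ is a linear system, possibly with additional variables, whose projection contains $\mathrm{MP}_G$. Its *size* is its number of inequalities. It is a *$\mathcal C$-relaxation* if it implies every valid inequality whose support is in $\mathcal C$.

We identify a hypergraph with its bipartite incidence graph, and its *treewidth* is the treewidth of this graph. A hypergraph is *sparse* if any two edges share at most two nodes. Its *sparse treewidth* is the largest treewidth of a sparse subhypergraph.

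The combinatorial arguments apply to arbitrary bipartite graphs. We still call the two sides *nodes* and *edges*, and we view an edge as the set of its neighbors. A *vertex* is a node or an edge. The edges of an ordinary graph are called *links*.

A *block* is an edge or a single node, viewed as a set of nodes. An *$A$–$B$ path* runs from a node of $A$ to a node of $B$. A set of nodes *meets* a path if it contains one of its nodes. Two paths are *anticomplete* if they are disjoint and no vertex of one is adjacent to a vertex of the other.

## 2. A Disjunctive Relaxation and a Game

Throughout the paper, $c:=10^{-5}$. Let $G=(V,E)$ have size $N\ge2$. Fix integers $\ell\ge1$ and $\theta\ge2$, and set
$$b:=\lceil(3N)^{1/\theta}\rceil,\qquad r:=\lceil b\ell^2\ln N\rceil+1 .$$
For $R\subseteq V$, let $\mathcal S(R)$ be the family of unions of at most $\ell$ blocks disjoint from $R$, including the empty union.

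A *transcript* of length $i$ is a sequence $\tau=(R_1,S_1,\dots,R_i,S_i)$ with $R_j\subseteq V$, $|R_j|\le r$, and $S_j\in\mathcal S(R_j)$. Let $R(\tau)$ be the union of the sets $R_j$, and let $O(\tau)$ be the set of nodes that lie in $S_j$ for at least $\theta$ indices $j$.

Given a polytope $Q\subseteq\mathrm{MP}_G^{\mathrm{LP}}$, define for transcripts of length $\ell$
$$P_\tau:=\{z\in Q: z_v=0\ \ \forall v\in R(\tau),\quad z_v=1\ \ \forall v\in O(\tau)\},$$
and for shorter transcripts
$$P_\tau:=\operatorname{conv}\bigcup_{|R|\le r}\ \bigcap_{S\in\mathcal S(R)}P_{(\tau,R,S)}. \tag{1}$$
Let $\Phi(Q)\subseteq Q$ be the polytope of the empty transcript. We set $Q_0:=\mathrm{MP}^{\mathrm{LP}}_G$ and $Q_{m+1}:=\Phi(Q_m)$. Finally, $\mathrm{MP}_G^{\ell,\theta}:=Q_m$ for $m=\lceil c^{-1}\ln(N+1)\rceil$.

**Lemma 1.** *The polytope $\mathrm{MP}_G^{\ell,\theta}$ contains $\mathrm{MP}_G$. An extended formulation of it can be constructed with size and time $2^{O(b\ell^3\log^3N)}$.*

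*Proof.* Let $z\in Q$ be binary. We show that $z\in\Phi(Q)$. Let $Z:=\{v\in V:z_v=0\}$. If $Z=\emptyset$, we always choose $R=\emptyset$ in (1).

Otherwise, given a transcript, assign weight $b^j$ to each node of $Z$ that lies in exactly $j$ of its sets $S_i$. Let $W$ be the total weight, and call a block *heavy* if it contains weight at least $W/(b\ell^2)$. A sample of $r$ nodes, drawn proportionally to weight, misses some heavy block with probability at most $N\exp(-r/(b\ell^2))<1$. Hence we can choose $R\subseteq Z$, with $|R|\le r$, that meets all heavy blocks.

Every $S\in\mathcal S(R)$ then has weight at most $W/(b\ell)$. Appending $(R,S)$ multiplies $W$ by at most $1+1/\ell$, so after $\ell$ steps $W<3N\le b^\theta$. Thus $O(\tau)\cap Z=\emptyset$ and $R(\tau)\subseteq Z$, whichever sets $S$ were chosen. By backward induction in (1), $z\in\Phi(Q)$.

For the size, we apply the formulation of Balas (1998) at each of the $\ell$ levels of (1). All variables are explicitly bounded, so empty members of a union cause no difficulty. Each level multiplies the size by $O((N+1)^{r+\ell})$, and $\Phi$ is applied $O(\log N)$ times. $\square$

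The strength of this relaxation is measured by the following game.

**Definition 1.** Let $H$ be a bipartite graph with $n$ nodes. Two players, Splitter and Eraser, maintain an induced subgraph of $H$, called the *position*. Initially Eraser may delete any vertices. Round $i$ has two steps.

1. Splitter names a set of vertices of the position. We denote by $X_i$ the union of the corresponding blocks.
2. Eraser deletes the named vertices, all nodes that lie in at least $\theta$ of $X_1,\dots,X_i$, and any further vertices of his choice.

We say that $H$ is *$(L,\theta)$-splittable* if Splitter can force a position in which every component has at most $(1-c)n$ nodes, using at most $L$ rounds and naming at most $L$ vertices in total.

**Proposition 1.** *Let $L$ be a positive integer. A valid inequality for $\mathrm{MP}_G$ is valid for $\mathrm{MP}_G^{\theta L,\theta}$ if every induced subgraph of its support $H$ is $(L,\theta)$-splittable.*

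*Proof.* We prove the following statement by induction on $m$.

> Let $U$ and $F$ be sets of nodes and edges of $H$, with $|U|<(1-c)^{-m}$. Let $z\in Q_m$ have value one on all nodes outside $U$ that belong to an edge of $F$. Then the restriction of $z$ to $U\cup F$ is a convex combination of binary vectors that satisfy $z_e=\prod_{v\in e\cap U}z_v$ for all $e\in F$.

The proposition follows by taking all nodes and edges of $H$. If $U=\emptyset$, the standard linearization gives $z_e=1$ for all $e\in F$. This covers $m=0$.

For $m\ge1$, we descend through (1) while playing the game on the subgraph induced by $U\cup F$. At each level, we write the current point as a convex combination of points from the members of the union, and treat these points separately. Each comes with a set $R$, and we are free to choose $S\in\mathcal S(R)$.

Eraser deletes the nodes in the sets $R$ seen so far and the edges that meet them. He also deletes the nodes of $O(\tau)$ and the edges contained in $O(\tau)$. We simulate a move of Splitter by $\theta$ consecutive levels. At each of them, $S$ is the union of those named blocks that avoid all sets $R$ seen so far.

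At the first of these levels, all named blocks qualify. After the last, each named block meets some $R$ or is contained in $O(\tau)$. Eraser's moves are therefore legal. Once Splitter has won, we choose $S=\emptyset$.

In this way, $z$ is written as a convex combination of points $z'\in P_\tau\subseteq Q_{m-1}$, where $\tau$ has length $\theta L$ and its position is winning. Each $z'$ with a positive multiplier has value one wherever $z$ does. In particular, if $e\in F$ meets $R(\tau)$, it does so inside $U$. By the standard linearization, the deleted coordinates of $z'$ are binary, and the equation of each deleted edge holds whatever values the remaining nodes take.

Each component of the position has at most $(1-c)|U|$ nodes, and $z'$ has value one on all other nodes of its edges. We apply the induction hypothesis to each component and combine the resulting distributions independently. $\square$

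A graph has *MIM-width* at most $k$ if its vertices are the leaves of a tree of maximum degree three in which every link induces a cut with no induced matching of size $k+1$ among the crossing links. See Sæther et al. (2015) for algorithms that take such a tree as input.

**Corollary 1.** *For $k\ge1$, every hypergraph of size $N$ has a relaxation of size $2^{O(k^3\log^9N)}$ that implies all valid inequalities whose support has MIM-width at most $k$.*

*Proof.* Take $\theta=\lceil\log_2 3N\rceil$, so that $b=2$. An induced subgraph of the support with $n\ge2$ nodes has a cut as above with at most $2n/3$ nodes on each side. (If $n=1$, Splitter names the node.)

Call a node *crossing* if, in the current position, it belongs to an edge on the other side. Consider a minimal set of edges from one side that covers the crossing nodes of the other. Each of these edges has a private node, which gives an induced matching. Hence $2k$ edges cover all crossing nodes, and Splitter names them. After $\theta$ rounds, no crossing node remains. The result follows from Lemma 1 and Proposition 1 with $L=2k\theta$. $\square$

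## 3. Obstructions

We next describe the structures that can prevent Splitter from winning.

**Definition 2.** Let $k\ge4$. An *obstruction of order $k$* in a bipartite graph is an induced subgraph of one of the following types.

(I) It is obtained from a simple graph of minimum degree at least two and treewidth at least $k$ by subdividing every link at least once.

(II) It consists of $k$ *hubs* $h_1,\dots,h_k$, all on the same side, and pairwise anticomplete induced paths $P_{ij}$, for $i<j$, that contain no hub. Each path vertex is adjacent to at most one hub. The first vertex of $P_{ij}$ is its only vertex adjacent to $h_i$, and the last is its only vertex adjacent to $h_j$.

In type II, the other hubs may have many neighbors on $P_{ij}$. The definition is symmetric in nodes and edges, and an obstruction contains obstructions of all smaller orders down to four.

In both types, all degrees are at least two, no two vertices have the same neighborhood, and any two vertices have at most two common neighbors. Moreover, type II contains a subdivision of the complete graph on $k$ vertices. Hence *an obstruction of order $k$ in a hypergraph is a sparse subhypergraph of treewidth at least $k-1$*.

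**Lemma 2.** *Let $t\ge24$, and let $H$ have no obstruction of order $t$. Let $D$ be a set of edges, and let $\mathcal P$ be a family of pairwise anticomplete induced paths that contain no member of $D$. Assume that each node of these paths lies in at most $t$ edges of $D$, and that each path is met by at least $7t^3$ edges of $D$. Then $|\mathcal P|\le t^7|D|$.*

*Proof.* We start with an auxiliary bound. Let $\Gamma$ be a simple graph on $D'\subseteq D$, and let $q\ge2$. Suppose that each link $hh'$ has a *connector*, that is, an induced path that contains no member of $D$ and is met by $h$, by $h'$, and by at most $q$ members of $D$ in all. Suppose also that any two connectors are equal or anticomplete. We show that
$$\Gamma\text{ has at most }3qt|D'|\text{ links.}\tag{2}$$

Select each member of $D'$ independently with probability $1/q$. A link *survives* if its ends are exactly the selected edges that meet its connector. This has probability at least $1/(3q^2)$. If (2) fails, then for some outcome the surviving links outnumber the selected edges by a factor of more than $t$. They then form a graph of treewidth at least $t$.

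The connectors of surviving links are distinct. Shorten each to a minimal subpath met by both ends of its link, and repeatedly discard vertices of degree at most one. This gives an obstruction of type I, a contradiction that proves (2).

Call two edges of $D$ *close* if they share a node of a path in $\mathcal P$. We use that node as a connector and apply (2) with $q=t$ to every subset of $D$. It follows that the graph of close pairs can be colored with $6t^2+1\le7t^2$ colors.

Shorten each path of $\mathcal P$ so that it is met by between $7t^3$ and $8t^3$ edges of $D$. Among these edges, some $t$ are pairwise not close. If every two of them met at least $t^2$ common paths, we could assign distinct paths to the pairs and shorten them to obtain an obstruction of type II.

Hence each path is met by a pair of edges that meets fewer than $t^2$ common paths. This yields at least $|\mathcal P|/t^2$ distinct pairs, each with a connector. By (2) with $q=8t^3$, we get $|\mathcal P|\le24t^6|D|\le t^7|D|$. $\square$

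## 4. Supports of Small Sparse Treewidth

The aim of this section is to prove the following result.

**Theorem 1.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all sufficiently large $N$. Given a hypergraph $G$ of size $N$, one can construct, with size and time at most $2^{N^\varepsilon}$, a relaxation of $\mathrm{MP}_G$ that implies every valid inequality whose support has sparse treewidth at most $N^\delta$.*

We first give a strategy for Splitter under an additional assumption, which we then remove.

**Proposition 2.** *For every $\eta\in(0,1)$ there are $\gamma\in(0,1)$ and an integer $s$ such that the following holds for every fixed $\theta\ge2$ and all sufficiently large $N$. Let $k=\lceil N^\gamma\rceil$, and let $H$ be a bipartite graph with at most $N$ vertices and no obstruction of order $k$. Assume that*

(S) *every induced subgraph of $H$ whose edges have at most $s$ nodes has treewidth less than $k$.*

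*Then $H$ is $(N^\eta,\theta)$-splittable.*

*Proof.* Set
$$h:=\lceil2/\eta\rceil+1,\qquad \gamma:=\frac{\eta}{300\cdot56^h},\qquad s:=16\lceil2/\gamma\rceil .$$
Let $n$ be the number of nodes of $H$. We assume $n\ge20$, since otherwise Splitter names all nodes.

A *task* is a triple $(U,A,B)$ of node sets. Its *paths* are the $A$–$B$ paths of the current position that have all their nodes in $U$. Its *value* is the largest number of pairwise anticomplete such paths, which may be taken induced. The value cannot increase as the game proceeds. A node set *separates* two distinct nodes of $H$ if it meets every path between them in the current position.

We use three claims, whose proofs are in Section 6.2.

**Claim 1.** *For a task of value $\nu$, there are at most $k^3(\nu+1)$ blocks of the position whose union meets all paths of the task.*

**Claim 2.** *For $\alpha\in(0,1)$ there is a constant $C$ with the following property. If at least $\alpha n^2$ ordered pairs in an $n$-point pseudometric space have distance at least $\Delta>0$, then there are two sets of at least $\alpha n/4$ points each at distance at least $\Delta/(C\log n)$.*

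**Claim 3.** *Every position has at most $k^5$ blocks whose union separates at least $n^2/3200$ ordered pairs of nodes of $H$.*

*The opening.* Let $q:=k^6$ and $T:=q^4$. For $T$ rounds, Splitter names the blocks given by Claim 3. In the resulting position, let $d(u,v)$ be the number of indices $i$ such that $X_i$ separates $u$ and $v$, with $d(u,u)=0$.

This is a pseudometric bounded by $T$, with average at least $T/3200$. Thus at least $n^2/6400$ pairs have distance at least $T/6400$. By Claim 2, there are node sets $A_0,B_0$, each of cardinality at least $cn$, at distance $\Omega(T/\log N)\ge7q^3$.

Let $D$ be the set of named edges, so that $|D|\le q^5$. All named vertices have been deleted. Hence every $A_0$–$B_0$ path is met by at least $7q^3$ distinct edges of $D$. Each remaining node lies in at most $\theta k^5\le q$ of them. By Lemma 2, the task $(V(H),A_0,B_0)$ has value at most $q^{12}=k^{72}$.

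Splitter wins once this task has no paths, because every component then misses $A_0$ or $B_0$.

*A stage.* Suppose that the current task $(U,A,B)$ has value at most $t$, where $t\ge k$. We show how to replace it by a task of value at most $t^{56}$ whose first set is smaller by a factor of $N^{\eta/2}$. Every path of the old task will contain a path of the new one. Set
$$q:=t^5,\qquad \Delta:=8q^3,\qquad J:=4\lceil N^{\eta/2}\rceil,\qquad T:=J\Delta .$$
For $T$ rounds, Splitter names the blocks given by Claim 1, of which there are at most $q/\theta$ per round. Denote the unions of these rounds by $X_1,\dots,X_T$, and the edges named in them by $D$. Then $|D|\le8Jq^4$, and each remaining node lies in at most $q$ edges of $D$.

In the resulting position, consider only the remaining nodes of $U$, and only paths with all their nodes in $U$. Define
$$f(v):=\big|\{i: X_i\text{ meets every path from }A\text{ to }v\}\big| .$$
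We have $f<\theta$ on $A$ and $f=T$ on $B$. If an index $i$ is counted in $f(v)$ but not in $f(u)$, then $X_i$ meets every path from $u$ to $v$ in a node other than $u$. This has two consequences.

(a) If $u$ and $v$ lie in a common edge of the position, then $|f(u)-f(v)|<\theta$.

(b) Every path from $u$ to $v$ is met by at least $f(v)-f(u)$ edges of $D$.

For even $j\in\{0,\dots,J-2\}$, define the *window* $(U^j,A^j,B^j)$ by
$$U^j:=\{v: j\Delta\le f(v)<(j+1)\Delta\},$$
$$A^j:=\{v\in U^j:f(v)<j\Delta+\theta\},\qquad B^j:=\{v\in U^j:f(v)\ge(j+1)\Delta-\theta\}.$$

Every path of $(U,A,B)$ contains a path of every window. Indeed, take its first node $v$ with $f(v)\ge(j+1)\Delta-\theta$, and the last node $u$ before $v$ with $f(u)<j\Delta+\theta$. By (a), we have $u\in A^j$ and $v\in B^j$, and all nodes between them are in $U^j$.

The $J/2$ sets $U^j$ are disjoint, so at least $J/4$ of them have at most $4|U|/J$ nodes. Call these windows *small*. By (a), paths of different windows are anticomplete. By (b), each path of a window is met by at least $\Delta-2\theta\ge7q^3$ edges of $D$.

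We now apply Lemma 2 to all windows together. It shows that their values sum to at most $q^7|D|\le8Jq^{11}$. Hence some small window has value at most $32q^{11}\le t^{56}$, a bound that does not depend on $J$. This window is the new task.

*Conclusion.* After $h$ stages, the first set of the task is empty, so Splitter has won. By the choice of $\gamma$, all bounds $t$ that occur, including the last, are at most $k^{72\cdot56^h}\le N^{\eta/4}$. The opening uses at most $k^{30}$ rounds and named vertices, and a stage uses at most $8Jt^{20}\le8JN^{\eta/4}$. The total is $O(N^{3\eta/4})\le N^\eta$. $\square$

The next proofs use an elementary observation. Suppose that Splitter can win on every induced subgraph of a graph with at most $N$ vertices, against an Eraser who deletes at most $q\ge1$ vertices in total. Recursing on the components for $O(\log N)$ levels shows that
$$\text{the treewidth of the graph is }O(q\log N).\tag{3}$$

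**Proposition 3.** *For every $\eta\in(0,1)$ there is $\gamma>0$ such that the following holds for every fixed $\theta\ge2$ and all sufficiently large $N$. Every bipartite graph with at most $N$ vertices and no obstruction of order $\lceil N^\gamma\rceil$ is $(N^\eta,\theta)$-splittable.*

*Proof.* We use the following consequence of a theorem of Korhonen (2023), derived in Section 6.3.

**Claim 4.** *For fixed $d$ and large $w$, a bipartite graph of maximum degree at most $d$ and treewidth $w$ has an obstruction of order $\Omega(w^{1/10})$.*

Let Proposition 2 give $(\gamma_1,s_1)$ for $\eta$, and $(\gamma_2,s_2)$ for $\gamma_1/2$. Set $\gamma:=\min\{\gamma_1,\gamma_2\}/11$. It suffices to verify (S) for $(\gamma_1,s_1)$.

Take an induced subgraph whose edges have at most $s_1$ nodes, and exchange the roles of nodes and edges. In the resulting graph $H'$, every node lies in at most $s_1$ edges. An induced subgraph of $H'$ whose edges have at most $s_2$ nodes has bounded degree. By Claim 4, its treewidth is less than $N^{\gamma_2}$.

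Thus $H'$ satisfies (S) for $(\gamma_2,s_2)$, and all its induced subgraphs are $(N^{\gamma_1/2},s_1+1)$-splittable. In this game, Eraser plays legally by deleting only the named vertices. By (3), the treewidth of $H'$ is $O(N^{\gamma_1/2}\log N)<N^{\gamma_1}$. $\square$

*Proof of Theorem 1.* Assume $\varepsilon<1$. Let $\eta:=\varepsilon/5$, $\theta:=\lceil1/\eta\rceil$, and $L:=\lceil N^\eta\rceil$. Take $\gamma$ from Proposition 3, and set $\delta:=\gamma/2$.

A support of sparse treewidth at most $N^\delta$ has no obstruction of order $\lceil N^\gamma\rceil$. By Propositions 3 and 1, the corresponding inequality is valid for $\mathrm{MP}_G^{\theta L,\theta}$. Since $b=O(N^\eta)$, Lemma 1 bounds size and time by $2^{O(N^{4\eta}\log^3N)}\le2^{N^\varepsilon}$. $\square$

## 5. The Dichotomy for Hereditary Classes

For a class $\mathcal C$, let $w_{\mathcal C}(N)$ be the largest treewidth of a sparse member of size at most $N$.

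**Theorem 2.** *Let $\mathcal C$ be a hereditary class of hypergraphs.*

(i) *If $w_{\mathcal C}(N)\le N^{o(1)}$, then for every $\varepsilon>0$, every hypergraph of sufficiently large size $N$ has a $\mathcal C$-relaxation of size at most $2^{N^\varepsilon}$. Moreover, binary polynomial optimization over $\mathcal C$ can be solved in time $2^{O(N^\varepsilon)}$ times a polynomial in the encoding length of the objective.*

(ii) *Otherwise, there are $\varepsilon>0$ and infinitely many hypergraphs all of whose $\mathcal C$-relaxations have size at least $2^{N^\varepsilon}$, where $N$ is the size of the hypergraph.*

Part (ii) rests on the next proposition.

**Proposition 4.** *Let a hypergraph $H$ of size $N$ have an obstruction of sufficiently large order $k$, and let $\mathcal C$ be a hereditary class containing $H$. Then there is a hypergraph $G$ of size at most $4N$ whose $\mathcal C$-relaxations all have size $2^{k^{\Omega(1)}}$.*

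*Proof.* We distinguish the types of obstruction.

*Type I.* By the polynomial grid theorem (Chekuri and Chuzhoy 2016), the obstruction has a subgraph $G$ that is a subdivided wall. More precisely, $G$ is obtained from a planar graph $W$, with degrees two and three and treewidth $k^{\Omega(1)}$, by subdividing each link at least three times. The subgraph $G$ is induced, since every link of the obstruction has an end of degree two. Hence $G\in\mathcal C$, and a $\mathcal C$-relaxation for $G$ is an extended formulation of $\mathrm{MP}_G$.

On each subdivided link, mark one interior vertex that is an edge of $G$. This edge has exactly two nodes. Consider the face of $\mathrm{MP}_G$ on which $z_e=z_v$ for every unmarked $e$ and every $v\in e$. These equations leave one free binary value for each vertex of $W$, so the face is affinely isomorphic to $\mathrm{MP}_W$. For planar $W$ of treewidth $w$, every extended formulation of $\mathrm{MP}_W$ has size $2^{\Omega(w)}$ (Aboulker et al. 2019).

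*Type II.* For all $\alpha,\beta\subseteq\{1,\dots,k-1\}$, we construct a valid inequality indexed by $\alpha$, with support in $\mathcal C$, and a point $z^\beta\in\mathrm{MP}_G$. The slack will be positive if $\alpha\cap\beta=\emptyset$, and zero if $|\alpha\cap\beta|=1$.

By Farkas' lemma, a relaxation of size $M$ that implies these inequalities gives a nonnegative factorization of the slack matrix with at most $M+1$ terms. Every nonnegative matrix with this pattern has nonnegative rank $2^{\Omega(k)}$ (Fiorini et al. 2015, Kaibel and Weltge 2015). It therefore remains to give the construction.

*Case 1: the hubs are edges.* Write $P_{ij}=x_0,e_1,x_1,\dots,e_m,x_m$. We obtain $G$ from the obstruction in two steps. For each node in a hub, we add a copy that lies in no hub. For each path edge, we add the at most three versions in which nodes are replaced by their copies.

Given $\alpha$, take the hubs $h_i$ with $i\in\alpha$, and the paths $P_{ij}$ with $i,j\in\alpha$. On these paths, use the copy of a node exactly when the node belongs to a hub with index outside $\alpha$. The result is isomorphic to a subhypergraph of $H$. With these versions of the paths, consider
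$$\sum_{i\in\alpha}z_{h_i}\le1+\sum_{i<j;\ i,j\in\alpha}g_{ij},\qquad g_{ij}:=z_{e_1}+\sum_{t=2}^m(z_{x_t}-z_{e_t}).\tag{4}$$

At a binary point, all terms of $g_{ij}$ are nonnegative. Suppose that $z_{h_i}=z_{h_j}=1$ and $g_{ij}=0$. Then the value one propagates from $x_m$ to $x_1$, and also $z_{x_0}=1$. This gives $z_{e_1}=1$, a contradiction. Thus $g_{ij}\ge z_{h_i}z_{h_j}$, and (4) follows from $u\le1+\binom u2$ for integers $u\ge0$.

To define $z^\beta$, let $\beta_i$ indicate whether $i\in\beta$. On $P_{ij}$, give $x_0$ and its copy the value $\beta_i$. Give all other nodes and copies the value $1-\beta_i$. Then raise to one all original nodes of the hubs $h_l$ with $l\in\beta$.

For $i<k$ we have $z^\beta_{h_i}=\beta_i$, because $h_i$ contains the first node of $P_{ik}$. Hence the slack of (4) is at least one if $\alpha\cap\beta=\emptyset$. If $|\alpha\cap\beta|=1$, the nodes of each path used in (4) have values $0,1,\dots,1$ or $1,0,\dots,0$. All $g_{ij}$ then vanish, and the slack is zero.

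*Case 2: the hubs are nodes.* Write $P_{ij}=e_0,x_1,e_1,\dots,x_m,e_m$, where $e_0=\{h_i,x_1\}$ and $e_m=\{x_m,h_j\}$. To obtain $G$, we add, for each $e_t$ with $0<t<m$ that contains a hub, the same edge without that hub.

Given $\alpha$, take the paths $P_{ij}$ with $i,j\in\alpha$, using the versions that omit all hubs with index outside $\alpha$. This is a subhypergraph of $H$. Consider
$$\sum_{i\in\alpha}(1-z_{h_i})\le1+\sum_{i<j;\ i,j\in\alpha}g_{ij},\qquad g_{ij}:=(1-z_{h_i}-z_{x_1}+z_{e_0})+\sum_{t=1}^m(z_{x_t}-z_{e_t}).\tag{5}$$

Again all terms of $g_{ij}$ are nonnegative at binary points. If $z_{h_i}=0$ and $g_{ij}=0$, then $z_{x_1}=1$, and this value propagates to $h_j$. Thus $g_{ij}\ge(1-z_{h_i})(1-z_{h_j})$, and (5) is valid.

Let $z^\beta$ give $h_i$ the value $1-\beta_i$, and give the nodes $x_t$ of $P_{ij}$ the value $\beta_i$. The slack of (5) is at least one if $\alpha\cap\beta=\emptyset$. If $|\alpha\cap\beta|=1$, all $g_{ij}$ vanish, and the slack is zero. $\square$

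*Proof of Theorem 2.* In case (i), a member of $\mathcal C$ of size at most $N$ has sparse treewidth at most $w_{\mathcal C}(N)$, so Theorem 1 applies. If $G\in\mathcal C$, then all supports are in $\mathcal C$. The relaxation is then exact, and linear programming gives the algorithm.

In case (ii), there is $\delta\in(0,1)$ such that, for infinitely many $N$, some sparse $H\in\mathcal C$ of size at most $N$ has treewidth at least $N^\delta$. Take $\gamma$ from Proposition 3 with $\eta=\delta/3$.

Suppose that $H$ has no obstruction of order $\lceil N^\gamma\rceil$. Then its induced subgraphs are $(N^\eta,2)$-splittable. Eraser needs to delete only the named vertices and the nodes that lie in two named edges. Since $H$ is sparse, these are at most $N^{2\eta}$ vertices. For large $N$, this contradicts (3). Hence the obstruction exists, and Proposition 4 completes the proof. $\square$

We close with two remarks on the scope of Theorem 2. First, part (ii) concerns linear relaxations that enforce all supports in $\mathcal C$ at once. It does not say that optimization over an individual member of $\mathcal C$ is hard. Second, part (i) gives a subexponential bound only. We do not know whether bounded sparse treewidth always allows quasi-polynomial size, as bounded MIM-width does.

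## 6. Technical Proofs

### 6.1. Sampling and Rounding

In this subsection and the next, we work in a position of the game of Proposition 2. It inherits (S) and has at most $N$ blocks.

A path between two nodes is *tight* if no edge contains two nonconsecutive nodes of it. Every path between two nodes can be replaced by a tight path with the same ends on a subset of its nodes. The *conflict graph* of a list of node sets joins two of them if some block meets both.

**Lemma 3.** *Let $Y_1,\dots,Y_m$ be random sets, each consisting of the nodes of one tight path, or of two tight paths with a common end. Assume that they can be divided into four groups, each of mutually independent sets. Assume also that $\sum_j\Pr[Y_j\cap p\ne\emptyset]\le1/k$ for every block $p$. Then, for some outcome, the conflict graph has treewidth less than $sk$.*

*Proof.* Let $q=\lceil2/\gamma\rceil=s/16$. A given block meets $q$ sets of a given group with probability at most $k^{-q}\le N^{-2}$. Hence, for some outcome, every block meets fewer than $4q$ sets.

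An edge contains at most four nodes of each set, and so fewer than $s$ nodes of $Y=\bigcup_jY_j$. By (S), the subgraph induced by $Y$ and all edges has a tree decomposition with bags of cardinality at most $k$.

Replace each vertex of a bag by the sets that its block meets. The vertices that meet a fixed $Y_j$ induce a connected subgraph. We therefore obtain a tree decomposition of the conflict graph, with bags of cardinality at most $sk$. $\square$

Given weights $y_p\ge0$ on the blocks, let $\lambda(v):=\sum_{p\ni v}y_p$. The *length* of a path is the sum of $\lambda$ over its nodes.

**Lemma 4.** *If the weights sum to $K$ and every $A$–$B$ path has length at least one, then there are $O((K+1)\log^2N)$ blocks whose union meets all $A$–$B$ paths.*

*Proof.* Add $1/N$ to the weight of each single node. For $v$ reachable from $A$, let $d(v)$ be the least length of a path from $A$ to $v$, and let $I_v:=[d(v)-\lambda(v),d(v)]$. The intervals of nodes in $A$ start at zero, and the intervals of two nodes in a common block intersect. Thus, for each $\rho\in[0,1]$, the set $X_\rho:=\{v:\rho\in I_v\}$ meets all $A$–$B$ paths.

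Moreover, the intervals of the nodes of a reachable block $p$ share a point $\rho_p$. If $v\in p\cap X_\rho$, then $\lambda(v)\ge\max\{1/N,|\rho-\rho_p|\}$. The weights $y_p\min\{N,1/|\rho-\rho_p|\}$ therefore form a fractional cover of $X_\rho$.

For uniform $\rho$, their expected sum is at most $2(K+1)(1+\ln N)$. We fix a value of $\rho$ that attains this bound, and round the cover greedily at the cost of another factor $1+\ln N$. $\square$

### 6.2. Claims in the Proof of Proposition 2

**6.2.1. Proof of Claim 1.** Discard the nodes outside $U$. If the task has no path, there is nothing to prove. Otherwise, assign nonnegative weights to the tight $A$–$B$ paths so that each block meets paths of total weight at most one. Let $K$ be the largest possible total weight.

Draw $m=\lfloor K/k\rfloor$ paths independently, proportionally to weight. By Lemma 3, for some outcome the conflict graph can be colored with $sk$ colors. Paths of one color are pairwise anticomplete, so $m\le sk\nu$ and $K\le k(sk\nu+1)$.

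By linear programming duality, there are block weights of total $K$ under which all $A$–$B$ paths have length at least one. Lemma 4 gives $O(k^2(\nu+1)\log^2N)\le k^3(\nu+1)$ blocks. $\square$

**6.2.2. Proof of Claim 2.** Let $g:=\lceil\log_{1+\alpha/4}n\rceil$ and $\sigma:=\Delta/(2g+1)$. Pick any remaining point, and consider balls around it within the remaining points. For some $j\le g$, the ball of radius $(j+1)\sigma$ has at most $1+\alpha/4$ times as many points as the ball of radius $j\sigma$. Make the smaller ball a cluster, remove the larger ball, and repeat.

The clusters have diameter less than $\Delta$, lie at mutual distance more than $\sigma$, and cover at least $(1-\alpha/4)n$ points. By assumption, each has at most $\sqrt{1-\alpha}\,n\le(1-\alpha/2)n$ points.

Collect clusters in order of decreasing cardinality until they contain at least $\alpha n/4$ points. They then contain at most $(1-\alpha/2)n$ points, so the other clusters contain at least $\alpha n/4$ points. $\square$

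**6.2.3. Proof of Claim 3.** Regard deleted nodes as isolated nodes, which preserves (S). Let $\mathcal D$ be the set of probability distributions on directed tight paths, including single nodes, in which each ordered pair of ends has probability at most $1/(0.9n^2)$. We first show that
$$\text{for every }\Pi\in\mathcal D,\text{ some block is met with probability at least }k^{-4}.\tag{6}$$

Suppose that $\Pi$ violates (6). Let $\pi(u,v)\in[0,1]$ be $0.9n^2$ times the probability that the ends are $(u,v)$. Its average is $0.9$, so the set $W:=\{u:\sum_v\pi(u,v)\ge0.8n\}$ has at least $n/2$ nodes.

For $u,u'\in W$, we have $\sum_v\min\{\pi(u,v),\pi(u',v)\}\ge0.6n$. To *join* $u$ and $u'$, choose $v$ proportionally to this minimum. Then draw a $u$–$v$ path and a $u'$–$v$ path from $\Pi$, conditioned on their ends. If $u$ and $u'$ are uniform in $W$, the law of each path is bounded by $3\Pi$. Their union therefore meets any given block with probability at most $6k^{-4}$.

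Take a $g\times g$ grid with $g=2sk+1$. Map its vertices independently and uniformly into $W$, and join the ends of each link. The links split into four matchings, and the resulting node sets are independent within each matching. Since $2g^2\cdot6k^{-4}\le1/k$, Lemma 3 applies.

However, the conflict graph always contains the line graph of the grid, whose treewidth is at least $(g+1)/2-1=sk$. This contradiction proves (6).

By (6) and the minimax theorem, there are block weights of total $k^4$ under which every $\Pi\in\mathcal D$ has expected length at least one. (If $\mathcal D$ is empty, any weights will do.) Hence fewer than $0.9n^2$ ordered pairs are joined by a path of length less than one. As $n\ge20$, at least $n^2/20$ ordered pairs of distinct nodes have no such path.

Apply Claim 2 to the pseudometric that assigns to distinct nodes the least length of a path between them, truncated at one. We obtain disjoint sets $A,B$ of at least $n/80$ nodes each, such that all $A$–$B$ paths have length $\Omega(1/\log N)$.

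After scaling the weights, Lemma 4 gives $O(k^4\log^3N)\le k^5$ blocks whose union separates at least $2(n/80)^2=n^2/3200$ ordered pairs. Blocks that are deleted nodes lie on no $A$–$B$ path and can be dropped. $\square$

### 6.3. Proof of Claim 4

Korhonen (2023) proves that, for fixed $d$, a graph of maximum degree at most $d$ and treewidth $w$ has a $g\times g$ grid as an induced minor, with $g=\Omega(w^{1/10})$. It therefore has, as an induced minor, a wall $W$ of treewidth $\Omega(g)$ with every link subdivided three times. Fix the corresponding branch sets.

For each link $xy$ of $W$, take a shortest path between the branch sets of $x$ and $y$ through the three intermediate branch sets. Choose a vertex $m_{xy}$ of this path in the middle branch set. Let $C_x$ be the branch set of $x$ together with the parts of these paths up to the vertices $m_{xy}$. These two or three vertices are leaves of $C_x$. Replace $C_x$ by a minimal connected induced subgraph that contains them.

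By minimality, each vertex of a maximal 2-connected subgraph of $C_x$ separates it from a different one of these leaves. Such a subgraph would thus be a triangle, which is impossible in a bipartite graph. Hence each $C_x$ is a tree whose leaves are exactly the vertices $m_{xy}$. The union of these trees is an induced subdivision of $W$ in which every link is subdivided, that is, an obstruction of type I. $\square$
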